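# Client Selection versus Policy Aggregation: An Impossibility Theorem for Federated Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated policy iteration, each client improves a global policy in its own environment, and a server merges the results state by state. For one local iteration per round, Xie and Song bounded the limiting error by $O(\kappa H^4)$, where $\kappa$ is the level of heterogeneity and $H$ is the effective horizon. This paper studies the worst-case error of every merging rule. We show that the fourth power is unavoidable unless the rule copies a single client. With two local iterations the failure is complete: for long horizons, every other rule can keep an error of order $H$ forever, however small $\kappa>0$ is. The failure persists up to $H\ln H-O(H)$ local iterations and disappears beyond $H\ln H+O(H)$, where the error becomes $\Theta(\kappa H^3)$. No scheme that selects and averages two or more clients avoids these lower bounds. We also show that, for arbitrary servers with one local iteration and polynomially many rounds, the ability to select a client is worth exactly a factor of $H$.

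## 1 Introduction

Reinforcement Learning (RL) needs a large amount of experience, which is often spread over devices that cannot share it. Federated Reinforcement Learning (FRL) lets such devices train one policy by exchanging models with a server. The devices usually face different dynamics, and the theory of FRL has to explain what these differences cost.

Several answers are known for methods that exchange values or take gradient steps. QAvg (Jin et al., 2022) converges to the optimal policy of the averaged, or imaginary, environment. Guarantees that depend on the heterogeneity are also available for federated SARSA (Zhang et al., 2024) and federated softmax policy gradient (Labbi et al., 2026). In these results, the error caused by heterogeneity is small when the environments are close.

Policy Iteration (PI) is less well understood. Xie and Song (2023) introduced Federated Approximate Policy Iteration (FAPI) and proved an $O(\kappa H^4)$ error bound by reducing it to Approximate Policy Iteration (API). Their proof treats one local iteration per round, whereas their protocol and experiments use several. The API bound is tight when an adversary chooses new errors at each iteration (Bertsekas and Tsitsiklis, 1996, Example 6.4; Scherrer and Lesner, 2012). PI can also fail under asynchronous, incomplete evaluation (Williams and Baird, 1993). Neither fact decides what happens when synchronized clients run exact PI in fixed environments.

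Xie and Song proposed to reduce the error by selecting clients that are close to the imaginary environment. Their bound contains an $H^4$ term that selection does not affect, so it leaves open how much selection can achieve. We approach this question by treating an uploaded action as a vote. Social choice has been applied to agents with different rewards (Alamdari et al., 2024) and different discount factors (Pitis, 2023). Here the clients share both, and their dynamics are almost identical. An impossibility theorem in the spirit of Arrow (1951) holds nonetheless.

**Contributions.** Let $d\in[0,1]$ be the distance of an aggregation rule from copying one client (Definition 2). For every rule, we establish the following worst-case limiting errors, each capped at $H$.

| Local iterations $I$ | Error |
|---|---|
| $I=1$ | $\Theta(\kappa H^2+d\kappa H^4)$ |
| $2\le I\le (H-1)\ln(dH/1000)$ | $\Theta(H)$ for every $\kappa>0$ |
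| $I\ge H\ln(2+4dH)$ | $\Theta(\kappa H^2+d\kappa H^3)$ |

To our knowledge, these are the first lower bounds for FAPI. They extend to every scheme that selects $K\ge2$ clients per round and averages them. For $I=1$, we also identify the three quantities that a selection scheme should control, with the tight horizon exponent of each. Finally, we show that the best server that sees only the average upload has error $\Theta(\kappa H^3)$, while the best server that can select clients has error $\Theta(\kappa H^2)$.

## 2 Background

Section 2.1 states the learning problem, Section 2.2 collects standard facts about PI, and Section 2.3 defines the aggregation rules.

### 2.1 Federated Reinforcement Learning

A *system* consists of $N\ge2$ finite Markov Decision Processes (MDPs) $(\mathcal S,\mu,\mathcal A,P_n,\mathcal R,\gamma)$ that differ only in their kernels $P_n$. Rewards lie in $[0,1]$, the actions carry the labels $1,\dots,|\mathcal A|$, and $H=1/(1-\gamma)$. We write $V_n^\pi$ and $Q_n^\pi$ for the value functions of client $n$, and $V_n^*$ and $Q_n^*$ for the optimal ones. For stationary policies, define

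$$
\eta(\pi)=\frac1N\sum_{n=1}^N\mathbb E_{s\sim\mu}V_n^\pi(s),\qquad \operatorname{Err}(\pi)=\max_{\pi'}\eta(\pi')-\eta(\pi)\le H .
$$

Let $\kappa_{m,n}=\max_{s,a}\|P_m(\cdot|s,a)-P_n(\cdot|s,a)\|_1$. A system has *heterogeneity at most $\kappa$* if all $\kappa_{m,n}\le\kappa$. The parameters $\kappa_1$ and $\kappa_2$ of Xie and Song are then also at most $\kappa$. The symbols $\gtrsim$ and $\asymp$ hide universal constants, and $\|\cdot\|$ is the sup-norm.

### 2.2 Approximate Policy Iteration

Let $T_n^\pi$ and $T_n$ be the Bellman operators of client $n$, and put $e_n(\pi)=\|V_n^*-V_n^\pi\|$. Clearly $\operatorname{Err}(\pi)\le\frac1N\sum_ne_n(\pi)$. The following facts are standard (Bertsekas and Tsitsiklis, 1996; Kearns and Singh, 2002), and Appendix A recalls their proofs.

**Lemma 1.** *Let $\lambda\ge0$.*

*(i) For every $\pi$, both $\|V_m^\pi-V_n^\pi\|$ and $\|Q_m^\pi-Q_n^\pi\|$ are at most $\kappa_{m,n}H^2/2$. The same holds for the optimal value functions, so $|e_m(\pi)-e_n(\pi)|\le\kappa_{m,n}H^2$.*

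*(ii) If $T_n^{\pi'}U\ge U-\lambda$, then $V_n^{\pi'}\ge U-\lambda H$.*

*(iii) If $T_n^{\pi'}V_n^\pi\ge T_nV_n^\pi-\lambda$, then $e_n(\pi')\le\gamma e_n(\pi)+\lambda H$.*

### 2.3 Aggregation Rules

**Definition 2.** An *aggregation rule* $f$ maps each profile of votes $\mathbf a=(a_1,\dots,a_N)\in\mathbb N^N$ to a probability distribution $f(\cdot|\mathbf a)$ on $\{a_1,\dots,a_N\}$. Its *distance from dictatorship* is

$$
d(f)=\min_n\sup_{\mathbf a}\big(1-f(a_n|\mathbf a)\big).
$$

The rule is a *dictatorship* if $d(f)=0$.

Averaging has $d=1-1/N$, and weighted averaging has $d$ equal to one minus the largest weight. Plurality voting among three or more clients has $d=1$.

> **Algorithm 1: FAPI with rule $f$ and $I$ local iterations**
>
> Start from the uniform policy $\pi^0$. In round $t=0,1,\dots$:
>
> 1. Each client $n$ runs $I$ exact PI steps from $\pi^t$ in its own MDP, breaking ties toward the smallest label. It uploads the resulting deterministic policy $\pi_n^{t+1}$.
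> 2. The server sets $\pi^{t+1}(\cdot|s)=f\big(\cdot\,|\,\pi_1^{t+1}(s),\dots,\pi_N^{t+1}(s)\big)$ for every $s$.

With averaging and $I=1$, this is Algorithm 2 of Xie and Song for tabular policies and exact local computation. Define

$$
\mathcal E(f,I,\kappa)=\sup\ \limsup_{t\to\infty}\operatorname{Err}(\pi^t),
$$

where the supremum is over all systems with discount $\gamma$ and heterogeneity at most $\kappa$.

## 3 Error Bounds of FAPI

We first derive the upper bounds. We then describe the structure behind the lower bounds and state the main theorem.

### 3.1 Federated Policy Improvement

The first bound allows arbitrary client selection and inexact local computation.

**Proposition 3.** *Suppose that client $n$ uses an estimate $V_n^t$ with $\|V_n^t-V_n^{\pi^t}\|\le\delta$ and uploads a policy with $\|T_n^{\pi_n^{t+1}}V_n^t-T_nV_n^t\|\le\epsilon$. Let $\pi^{t+1}(\cdot|s)=\sum_nw_n^t(s)\pi_n^{t+1}(\cdot|s)$ for arbitrary probability weights $w^t(s)$. For any sequence of reference clients $m_t$, put*

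$$
\kappa_{\rm bias}=\sup_t\frac1N\sum_n\kappa_{m_t,n},\qquad
\kappa_{\rm drift}=\sup_t\kappa_{m_t,m_{t+1}},\qquad
\kappa_{\rm spread}=\sup_{t,s}\sum_nw_n^t(s)\kappa_{m_t,n}.
$$

*Then*

$$
\operatorname{Err}(\pi^t)\le\gamma^tH+\kappa_{\rm bias}H^2+\kappa_{\rm drift}H^3+\kappa_{\rm spread}H^4+(\epsilon+2\gamma\delta)H^2. \tag{1}
$$

**Lemma 4.** *Let client $m$ attain the minimum in $d=d(f)$. For every $I$, Algorithm 1 satisfies*

$$
e_m(\pi^{t+1})\le(1+2dH)\gamma^I e_m(\pi^t)+2d\kappa H^3 .
$$

Both results are proved in Appendix A. In Lemma 4, local training shrinks the error by $\gamma^I$, but aggregation may enlarge it by a factor of order $dH$. We will show that this enlargement can occur in every round.

### 3.2 Voting Cycles

**Definition 5.** A *voting cycle* has four layers of states. The first layer is a single state $s_1$, and the fourth is a single state $z$. Each state has a set $D(s)$ of clients, with $D(s_1)=\emptyset$ and $D(z)=\{1,\dots,N\}$.

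Each $s\ne z$ has a profile $\mathbf a(s)$. Each label $b$ in this profile has a successor $s^b$, which is either $s$ or a state of the next layer. We require

$$
D(s)\subseteq D(s^b),\qquad n\notin D(s^{a_n(s)})\setminus D(s)\quad\text{for every client }n .
$$

A policy is *$\rho$-circulating* if, at each $s\ne z$, it uses only labels of $\mathbf a(s)$ and leaves $s$ with probability at least $1/2$ in layers 1 and 2 and at least $\rho$ in layer 3.

The set $D(s)$ will consist of the clients that regard $s$ as worse than $s_1$. No client votes to join this set. A circulating policy nevertheless reaches $z$, where all clients belong to it and will pay to return to $s_1$.

**Lemma 6.** *(i) Every rule with $d(f)>0$ has a voting cycle with four states on which $s\mapsto f(\cdot|\mathbf a(s))$ is $d(f)/2$-circulating.*

*(ii) For $2\le K\le N$, there is a voting cycle on which the average of the votes of any $K$ clients is $1/2$-circulating. The joint law of the times spent in the first three layers, starting from $s_1$, does not depend on which $K$ clients are used.*

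The proof, in Appendix B, uses the pivotal voter argument from Barberà's (1980) proof of Arrow's theorem.

### 3.3 The Worst-Case Error

**Theorem 7.** *Let $H\ge64$ and $\kappa>0$. Let $f$ be any aggregation rule, and put $d=d(f)$.*

*(a) If $I=1$, then $\mathcal E(f,I,\kappa)\asymp\min\{H,\ \kappa H^2+d\kappa H^4\}$.*

*(b) If $I\ge2$ and $dH\gamma^I\ge1000$, then $\mathcal E(f,I,\kappa)\asymp H$. More precisely, a system with $6I+4$ states and heterogeneity at most $\kappa$ has $\operatorname{Err}(\pi^t)\ge H/1000$ for every $t\ge1$.*

*(c) If $(1+2dH)\gamma^I\le1/2$, then $\mathcal E(f,I,\kappa)\asymp\min\{H,\ \kappa H^2+d\kappa H^3\}$.*

A dictatorship runs exact PI for one client, so its limiting error is at most $\kappa H^2$ for every $I$. Part (b) therefore yields the following characterization.

**Corollary 8.** *Fix $I\ge2$. A rule satisfies $\lim_{\kappa\downarrow0}\mathcal E(f,I,\kappa)=0$ for every discount factor if and only if it is a dictatorship.*

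Selecting a group of clients does not remove the lower bounds, even if the server knows all the environments when it selects.

**Theorem 9.** *Let $H\ge64$, $\kappa>0$ and $2\le K\le N$. Suppose that in each round the server selects $K$ clients and averages their uploads. In each case below, there is one system with heterogeneity at most $\kappa$ on which every sequence of selections satisfies*

$$
\liminf_{t\to\infty}\operatorname{Err}(\pi^t)\gtrsim
\begin{cases}
\min\{H,\kappa H^4\}, & I=1,\\
H, & I\ge2\text{ and }H\gamma^I\ge1000,\\
\min\{H,\kappa H^3\}, & I\ge2 .
\end{cases}
$$

Theorems 7 and 9 are proved in Appendix C.

**Remark 10.** In Theorem 7(b), a tiny difference between the environments makes the clients resolve a near tie differently in their first local step. Their intermediate policies then have very different values, so their final votes disagree as if their environments were far apart. Every upload improves on the global policy, yet the aggregate of the uploads is that same global policy. The effect resembles Parrondo's paradox (Harmer and Abbott, 1999).

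The bad policy is a fixed point, so a smaller server step size does not help. By Lemma 15, the uploads are the same along the whole segment from the uniform policy to this fixed point.

### 3.4 Connection to Centralized Learning

When $\kappa=0$, all uploads coincide and Algorithm 1 is ordinary PI. Theorem 7(b) thus shows that the worst-case error is discontinuous at $\kappa=0$, already with two clients, two local iterations and sixteen states.

Theorem 7(a) shows that the $O(\kappa H^4)$ bound of Xie and Song is tight. Fixed environments can be as harmful as the adversarial evaluation errors allowed in the theory of API.

## 4 Federated Policy Optimization with Client Selection

We now turn to what client selection can achieve.

### 4.1 Client Selection Metric

The proof of Theorem 7(a) shows that the exponents of $\kappa_{\rm bias}$ and $\kappa_{\rm spread}$ in (1) cannot be lowered. The same is true for $\kappa_{\rm drift}$.

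**Proposition 11.** *Let $H\ge64$ and $I=1$. Suppose that the server alternates between two clients and copies the upload of the active one. Some system with heterogeneity at most $\kappa$ has $\liminf_t\operatorname{Err}(\pi^t)\gtrsim\min\{H,\kappa H^3\}$.*

The proof is in Appendix D. These exponents rank the goals of a selection scheme. The selected clients should above all be close to each other. Next, the selection should change little between rounds. Their distance from the population carries the smallest weight. For example, a fixed group with diameter at most $\kappa/H^2$ has limiting error at most $2\kappa H^2$, wherever it lies in the population.

### 4.2 Servers without Client Selection

A server might try to replace selection by memory, randomization or extra computation. Let $I=1$, and consider an arbitrary server that knows $\mathcal S,\mathcal A,\mu,\mathcal R$ and $\gamma$, but not the kernels. It adaptively broadcasts $T$ policies and then outputs a policy $\hat\pi$.

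Call the server *aggregate-only* if in each round it observes only $\frac1N\sum_n\pi_n^{t+1}$. This is the information provided by secure aggregation with full participation (Bonawitz et al., 2017).

**Theorem 12.** *Let $H\ge64$, and consider systems with heterogeneity at most $\kappa$.*

*(a) Let $B$ be a positive integer and $T+1\le e^{B/8}/(2H)$. Every aggregate-only server has $\mathbb E\operatorname{Err}(\hat\pi)\gtrsim\min\{H,\kappa H^3\}$ on some system with two clients, four actions and $O(HB)$ states.*

*(b) There is an aggregate-only server with*

$$
\mathbb E\operatorname{Err}(\hat\pi)\le2\Big(\kappa+\frac1T\Big)H^3+H^2|\mathcal S|\sqrt{\frac{2|\mathcal A|\ln(|\mathcal S|T+1)}{T}} .
$$

*(c) A server that always copies the same client has $\operatorname{Err}(\hat\pi)\le\kappa H^2+\gamma^TH$. Every server, even one that sees all individual uploads, has worst-case expected error $\gtrsim\min\{H,\kappa H^2\}$.*

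The proof is in Appendix E. Matching the accuracy of selection from averages alone therefore takes a number of rounds that is exponential in $|\mathcal S|/H$. Part (b) saves a factor of $H$ over FAPI using only stationary policies. Scherrer and Lesner (2012) obtain the corresponding saving for API with non-stationary policies.

### 4.3 Implementation

The impossibility theorem concerns uploads that contain only actions. With one more number per state, many clients can contribute safely. The following procedure applies policy switching (Chang et al., 2004) across environments.

> **Algorithm 2: FAPI with state-wise client selection**
>
> In round $t$, choose any nonempty set $\mathcal C_t$ of clients.
>
> 1. Each $n\in\mathcal C_t$ runs $I$ PI steps from $\pi^t$ and uploads $\pi_n^{t+1}$ and $U_n=V_n^{\pi_n^{t+1}}$.
> 2. At each state $s$, the server copies the action of a client with the largest $U_n(s)$.

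**Proposition 13.** *In a system with heterogeneity at most $\kappa$, Algorithm 2 satisfies $V_m^{\pi^{t+1}}\ge\max_{n\in\mathcal C_t}U_n-\kappa H^2/2$ for every client $m$. Moreover,*

$$
\operatorname{Err}(\pi^t)\le\gamma^{It}H+\frac{\kappa H^2}{1-\gamma^I}.
$$

The proof is in Appendix F. This guarantee improves with every additional local iteration and has order $\kappa H^2$ once $I\ge H$.

### 4.4 Limitations

All lower bounds are worst-case statements about exact greedy updates. They do not cover gradient-based local learners or the variance reduction obtained by averaging noisy uploads, and we report no experiments.

Theorem 7 leaves a window of $O(H)$ values of $I$ unclassified, and its constants are not optimized. The margins in part (b) shrink with $\kappa$. Starting the constructions from the uniform policy uses a large action set, whereas at most $N+1$ actions per state are needed if the initial policy may be chosen. The server in Theorem 12(b) is not computationally efficient.

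## 5 Conclusion

We determined how the worst-case error of federated policy iteration depends on the aggregation rule and, outside a transition window, on the number of local iterations. For long horizons, every non-dictatorial rule loses a factor of $H^2$ with one local iteration and fails completely with two. Selecting a group of clients does not prevent this failure. Copying one client does, as does selecting a client at each state by its reported value. Whether the accuracy of Theorem 12(b) can be reached in polynomial time with stationary policies remains open.

# APPENDICES

Appendix A proves the upper bounds, and Appendix B constructs the voting cycles. Appendix C proves the main theorems. Appendices D–F prove the results of Section 4.

## A Proofs of Lemma 1, Proposition 3 and Lemma 4

**Proof of Lemma 1.** For $U\in[0,H]^{\mathcal S}$, centering $U$ at $H/2$ gives

$$
\|(P_m-P_n)U\|\le\kappa_{m,n}H/2. \tag{2}
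$$

Part (i) follows from $Q_m^\pi-Q_n^\pi=\gamma P_m(V_m^\pi-V_n^\pi)+\gamma(P_m-P_n)V_n^\pi$, and then by maximizing over $\pi$. Part (ii) follows from

$$
V_n^{\pi'}-U=\sum_{k\ge0}(\gamma P_n^{\pi'})^k(T_n^{\pi'}U-U).
$$

For (iii), take $U=V_n^\pi$ in this identity. Since $T_nU-U\ge0$, we obtain $V_n^{\pi'}\ge T_nU-\lambda H$. The contraction property of $T_n$ finishes the proof. ∎

**Proof of Proposition 3.** At each state, the upload of client $n$ is within $\epsilon+2\gamma\delta$ of being greedy for $Q_n^{\pi^t}$. By Lemma 1(i), it is within $\epsilon+2\gamma\delta+\kappa_{m_t,n}H^2$ of being greedy for $Q_{m_t}^{\pi^t}$. Average with the weights $w^t(s)$, apply Lemma 1(iii), and change the reference client using Lemma 1(i). This gives

$$
e_{m_{t+1}}(\pi^{t+1})\le\gamma e_{m_t}(\pi^t)+(\epsilon+2\gamma\delta)H+\kappa_{\rm spread}H^3+\kappa_{\rm drift}H^2 .
$$

Iterate this inequality and use $\operatorname{Err}(\pi^t)\le e_{m_t}(\pi^t)+\kappa_{\rm bias}H^2$. ∎

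**Proof of Lemma 4.** Write $e=e_m(\pi^t)$, $\pi_n=\pi_n^{t+1}$ and $U=V_m^{\pi_m}$. Lemma 1 gives $V_m^*-\gamma^Ie\le U\le V_m^*$ and

$$
Q_n^*(s,\pi_n(s))\ge V_n^{\pi_n}(s)\ge V_n^*(s)-\gamma^I(e+\kappa H^2).
$$

Passing to client $m$ yields $Q_m^*(s,\pi_n(s))\ge V_m^*(s)-\gamma^Ie-2\kappa H^2$. Hence $T_m^{\pi_n}U\ge U-2\gamma^Ie-2\kappa H^2$, while $T_m^{\pi_m}U=U$. At every state, $\pi^{t+1}$ follows $\pi_m$ with probability at least $1-d$. Therefore $T_m^{\pi^{t+1}}U\ge U-2d(\gamma^Ie+\kappa H^2)$, and Lemma 1(ii) completes the proof. ∎

## B Proof of Lemma 6

(i) Let $\mathbf a^{(k)}$ be the profile in which the first $k$ clients vote 1 and the others vote 2. We have $f(1|\mathbf a^{(0)})=0$ and $f(1|\mathbf a^{(N)})=1$. Let $k\ge1$ be the least index with $f(1|\mathbf a^{(k)})\ge1/2$. By Definition 2, some profile $\mathbf a'$ has $f(a'_k|\mathbf a')\le1-d(f)/2$. Define

| $j$ | Group $G_j$ | Profile $\mathbf a(s_j)$ | Label $b_j$ |
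|---|---|---|---|
| 1 | $\{1,\dots,k-1\}$ | $\mathbf a^{(k-1)}$ | 1 |
| 2 | $\{k+1,\dots,N\}$ | $\mathbf a^{(k)}$ | 2 |
| 3 | $\{k\}$ | $\mathbf a'$ | $a'_k$ |

Empty groups are allowed. Put $s_4=z$ and $D(s_j)=\bigcup_{i<j}G_i$. At $s_j$, the label $b_j$ stays and every other label advances to $s_{j+1}$. All members of $G_j$ vote $b_j$, so this is a voting cycle. The three probabilities of advancing are at least $1/2$, $1/2$ and $d(f)/2$.

(ii) At $s_1$, all clients vote 1, which leads to a state $s_2$ with $D(s_2)=\emptyset$. At $s_2$, client $n$ votes $n$, which leads to a state $s_{3,n}$ with $D(s_{3,n})=\{1,\dots,N\}\setminus\{n\}$. At $s_{3,n}$, client $n$ votes 1, which stays, and the others vote 2, which leads to $z$.

The average of $K$ votes leaves $s_{3,n}$ with probability $1-1/K$ if $n$ is selected, and with probability 1 otherwise. Only states of the first kind are reached from $s_1$. ∎

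## C Proofs of Theorems 7 and 9

The upper bound in Theorem 7(a) follows from Proposition 3. Take as the fixed reference the client $m$ that attains $d(f)$. The rule can be written with weights satisfying $w_m^t(s)\ge1-d$, so $\kappa_{\rm spread}\le d\kappa$. The upper bound in (c) follows from Lemma 4 and $\operatorname{Err}\le e_m+\kappa H^2$. The upper bound in (b) is trivial.

For the lower bounds, here and in Appendices D and E, we may assume $\kappa\le1/(4H)$. At that value every claimed bound already has order $H$.

### C.1 Reward Models

It is convenient to place the heterogeneity in the rewards. Let $0<\xi\le\kappa H/3$ and $\alpha=\gamma-\xi/H$. Then

$$
L_\alpha:=\frac1{1-\alpha}=\frac H{1+\xi}\in[8H/9,\,H].
$$

A *reward model* has a common kernel $P$, discount $\alpha$, and client rewards $r_n(s,a)\in[-\frac12,\frac12]$ with $|r_m-r_n|\le\xi$. We write $W_n^\pi$ for its values. Except in Section C.6, we take $\xi=\kappa H/3$.

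**Lemma 14.** *Every reward model is realized by a system with two more states and heterogeneity at most $\kappa$. On the original states, all values and Q-values agree up to a common additive constant.*

**Proof.** Add absorbing states $\top$ and $\bot$ with rewards 1 and 0. Put $\mathcal R=\frac12+\min_mr_m$, $u_n=r_n-\min_mr_m$, and

$$
P_n=\frac\alpha\gamma P+\frac{u_n}{\gamma H}\mathbf 1_\top+\frac{\xi-u_n}{\gamma H}\mathbf 1_\bot .
$$

These are probability kernels at mutual distance at most $2\xi/(\gamma H)\le\kappa$. Since $V(\top)=H$ and $V(\bot)=0$, we have $\mathcal R+\gamma P_nV=\frac12+r_n+\alpha PV$. ∎

An action *stops with payoffs* $(y_n)$ if it has reward zero and leads to an absorbing state with rewards $y_n/(L_\alpha-1)$. Its Q-value for client $n$ is $y_n$. Such an action respects the reward constraints if $|y_n|\le L_\alpha/3$ and $|y_m-y_n|\le\xi L_\alpha/2$.

The next lemma lets us specify only some labels at each state and choose the initial policy.

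**Lemma 15.** *Suppose that finitely many labels are specified at each state, with rewards in $[-0.4,0.4]$. Let $\pi^\circ$ be a policy on these labels for which every client has a unique greedy label at every state. The action set can be completed so that the added labels are never greedy, and so that every mixture of $\pi^\circ$ and the uniform policy has the same greedy labels as $\pi^\circ$.*

**Proof.** Give each added label at $s$ the transition and rewards of the mixed action $\pi^\circ(\cdot|s)$, less a common penalty $\upsilon>0$. Its Q-value is strictly below an average of specified Q-values, so it is never greedy. As $\upsilon\to0$ and $|\mathcal A|\to\infty$, the kernels and rewards induced by the stated mixtures converge uniformly to those induced by $\pi^\circ$. The Q-values of the specified labels therefore converge as well. ∎

### C.2 The Term $\kappa H^2$

Let $\Delta=\xi L_\alpha/2$, and let $G$ be a set of $\lfloor N/2\rfloor$ clients. The initial state has two stopping actions. The first pays $y$ to the clients in $G$ and zero to the others. The second pays zero to the clients in $G$ and $y'$ to the others.

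Consider the two models with $(y,y')=(\Delta,\Delta/8)$ and $(y,y')=(\Delta/8,\Delta)$. They have the same $\mathcal R$ and produce the same uploads for every broadcast policy. Their optimal actions differ, and each is optimal by a margin of at least $\Delta/4$. The errors of any policy in the two models therefore sum to at least $\Delta/4\gtrsim\kappa H^2$.

This proves the $\kappa H^2$ lower bound for every server and every $I$. We may now assume $d>0$.

### C.3 The Cycle Model

Fix a voting cycle from Lemma 6. Let $\rho=d/2$ for Theorem 7 and $\rho=1/2$ for Theorem 9. Let $\Pi$ be the finite set of policies that the server can produce from the profiles $\mathbf a(s)$. All of them are $\rho$-circulating.

Take a discount $\beta$ with $L=1/(1-\beta)\ge8$, a scale $\Delta>0$ and a small $\tau\ge0$. Put

$$
\theta=\frac\Delta L,\qquad p=\max\Big\{\rho,\frac1{L-1}\Big\},\qquad c=\theta+\beta p\Delta,\qquad\Lambda=\frac{\rho\Delta L}{20}.
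$$

Then $2\theta\le c\le2\theta+\rho\Delta$. The *cycle model* is defined as follows.

- At $s\ne z$, a label $b$ of $\mathbf a(s)$ leads to $s^b$. One further label, *exit*, leads to an absorbing state $s^\circ$. We set $D(s^\circ)=D(s)$.
- At $s$ and $s^\circ$, client $n$ receives the base reward $-\theta\mathbf 1\{n\in D(s)\}$. At $s$, it also receives $\tau$ if its own label $a_n(s)$ is played, and $-2\tau L$ if another label of the profile is played.
- The only action at $z$ has reward $-c$. It leads to $s_1$ with probability $p$ and otherwise stays.

**Lemma 16.** *(i) If $\tau>0$ and the policy exits everywhere, then $W_n(s_1)=0$ and the own labels of client $n$ are its unique greedy labels.*

*(ii) If $\tau>0$ and the policy plays the own labels of client $n$, they are again its unique greedy labels. This remains true if the client receives an extra reward $\zeta\in[0,\tau]$ at every state with $n\notin D(s)$.*

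*(iii) For all sufficiently small $\tau\ge0$, every $\rho$-circulating policy has $W_n(s_1)\le-\Lambda$ for all $n$, and exit is every client's unique greedy label at every $s\ne z$.*

**Proof.** Shape the rewards with the potential $x_n(s)=-\Delta\mathbf 1\{n\in D(s)\}$ (Ng et al., 1999). That is, replace $r_n(s,a)$ by $r_n(s,a)+\beta\mathbb E x_n(s')-x_n(s)$. This preserves greedy labels and changes the values to $Y_n=W_n-x_n$.

By Definition 5 and the choice of $c$, the shaped reward is zero for exit, at $s^\circ$ and at $z$. It is $\tau$ for the client's own label. For any other label $b$ of the profile, it is

$$
-2\tau L-\beta\Delta\,\mathbf 1\{n\in D(s^b)\setminus D(s)\}.
$$

In (i) we have $Y_n=0$, and the claim follows.

In (ii) we have $0\le Y_n\le2\tau L$. Any other label of the profile thus has shaped Q-value at most $\zeta-2\tau L+2\beta\tau L<0$. If $n\in D(s)$, the own label has shaped Q-value at least $\tau$, and exit has 0. If $n\notin D(s)$, the own labels never bring $n$ into $D$. The own label then has shaped Q-value $(\tau+\zeta)L$, and exit has $\zeta L$.

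For (iii), put $u=1/(L-1)$ and $(p_1,p_2,p_3,p_4)=(\frac12,\frac12,\rho,p)$. Given the past, the time spent in layer $j$ is geometric with parameter at least $p_j$. The expected discount over four consecutive layer changes is therefore at least

$$
\phi=\prod_{j=1}^4(1+u/p_j)^{-1}.
$$

Each $u/p_j$ is at most $u/\rho$, and those with $j\ne3$ are at most 1. Hence $\prod_{j\ne3}(1+u/p_j)\le\min\{8,\,1+7u/\rho\}$, which gives $1/\phi-1\le15u/\rho$. Thus

$$
\Phi:=\sum_{k\ge1}\phi^k\ge\frac{\rho\beta L}{15}.
$$

Client $n$ joins $D$ once in each lap from $s_1$ to $s_1$. Therefore

$$
W_n(s_1)=Y_n(s_1)\le\tau L-\beta\Delta\Phi\le\tau L-\frac{\beta^2\rho\Delta L}{15}.
$$

Since $\beta\ge7/8$, we have $\beta^2/15>1/20$, so this is at most $-\Lambda$ for small $\tau$.

From any state of the four layers, $s_1$ is reached within four layer changes. Hence $Y_n\le\tau L-\beta\Delta\phi\Phi$ on these states. For small $\tau$, every label other than exit then has negative shaped Q-value. ∎

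### C.4 The Term $d\kappa H^3$

Take $\beta=\alpha$, so that $L=L_\alpha$, and let $\Delta=\min\{\xi L/2,\,1/(8\rho)\}$. Then $\theta\le\xi/2$ and $c<1/4$. For small $\tau>0$, the cycle model is a reward model, and

$$
\Lambda\gtrsim\min\{H,\rho\kappa H^3\}. \tag{3}
$$

Let $I\ge2$, and start from a policy in $\Pi$, as Lemma 15 permits. By Lemma 16, each client exits everywhere after one local step and plays its own labels after every later step. The next global policy is again in $\Pi$.

With $\mu$ concentrated at $s_1$, every global policy from round 1 on has value at most $-\Lambda$, while exiting has value zero. This proves the lower bound in Theorem 7(c) and the last case of Theorem 9.

### C.5 The Term $d\kappa H^4$

Let $I=1$. Use the model of Section C.4 and start from the policy that exits everywhere. By Lemma 16, the global policy alternates between exiting and circulating. Thus, for every client,

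$$
W_n^{\pi^t}(s_1)=0\quad(t\text{ even}),\qquad W_n^{\pi^t}(s_1)\le-\Lambda\quad(t\text{ odd}). \tag{4}
$$

We amplify this oscillation with a ladder modeled on Example 6.4 of Bertsekas and Tsitsiklis (1996). Put $\sigma=\min\{\Lambda,1\}/12$ and $M=\lceil L\rceil-2$. Let $v_i=i\sigma$ for even $i$ and $v_i=(i+2)\sigma$ for odd $i$.

Add states $\ell_0,\dots,\ell_M$, where $\ell_0$ is absorbing with reward zero. For $i\ge1$, the state $\ell_i$ has two actions, both with immediate reward zero and the same for all clients.

- *Descend* leads to $\ell_{i-1}$.
- For even $i$, *take* stops with payoff $\sigma-v_{i-1}$. For odd $i$, it leads to $s_1$ with probability $1/2$ and otherwise stops with payoff $2(\sigma-v_{i-1})$.

The initial policy descends everywhere. Its greedy labels are unique because $v_{i-1}\ne\sigma$, so Lemma 15 applies. The ladder cannot be reached from the cycle, so (4) still holds.

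We claim that

$$
W_n^{\pi^t}(\ell_i)\le-v_i\qquad\text{whenever }t\ge i\text{ and }t\equiv i\pmod2. \tag{5}
$$

The case $i=0$ is clear. Suppose that (5) holds for $i-1$. Under $\pi^{t-1}$, descend has Q-value at most $-\beta v_{i-1}$. By (4), take has Q-value exactly $\sigma-v_{i-1}$. This is strictly larger, because $v_{i-1}\le(M+1)\sigma<L\sigma$. All clients therefore vote take, and $\pi^t$ plays it.

For even $i$, the resulting value is $\sigma-v_{i-1}=-v_i$. For odd $i$, it is at most $\sigma-v_{i-1}-\beta\Lambda/2\le-v_i$, by (4) and $\beta\Lambda/2\ge4\sigma$. This proves (5).

Let $\mu$ be uniform on $\{\ell_{M-1},\ell_M\}$. For $t\ge M$, one of these states has value at most $-(M-1)\sigma$, and the other has value at most $\sigma$. Always descending has value zero. By (3),

$$
\operatorname{Err}(\pi^t)\ge\frac{(M-2)\sigma}2\ge\frac{L\min\{\Lambda,1\}}{48}\gtrsim\min\{H,\rho\kappa H^4\}.
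$$

This proves the lower bound in Theorem 7(a) and the first case of Theorem 9.

### C.6 Error of Order $H$ at Arbitrarily Small Heterogeneity

We now remove the client-dependent base rewards from the cycle model. Local training will recreate them.

**Parameters.** In both theorems, the hypothesis says that $\rho H\gamma^I\ge500$. Choose $\xi$ so small that $\alpha^I\ge\gamma^I/2$. Take the cycle model with $\beta=\alpha^2$ and $\Delta=1/(8\rho)$. Then

$$
H/3\le L\le L_\alpha\le2L,\qquad\rho\alpha^IL\ge80,\qquad c<0.13,\qquad\Lambda=L/160 .
$$

Let $Z$ be the expected $\beta$-discounted time spent at $z$, starting from $s_1$, under a policy in $\Pi$. By Lemma 6, it is the same for all policies in $\Pi$. For a small $\omega\in(0,1)$, define

$$
v=cZ+(1+\omega)\theta(L-Z),\qquad h=\frac v{1+\omega},\qquad J=I-1,\qquad\chi=\frac{v-h}J,\qquad\lambda=\frac\theta{\alpha^Ih}.
$$

When $\tau=0$, the value at $s_1$ of a policy in $\Pi$ is at least $-cZ-\theta(L-Z)$. Lemma 16(iii) therefore gives $v\ge\Lambda$ and $h\ge\Lambda/2$. Also $v\le cL$, since $c\ge2\theta$. It follows that

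$$
\frac\Delta h\le\frac\Delta{\alpha^Ih}\le\frac{40}{\rho\alpha^IL}\le\frac12,\qquad\lambda\le\frac1{2L}\le1-\alpha. \tag{6}
$$

**The model.** The new model has discount $\alpha$. For each state $s$ in the first three layers, add a chain of gates $g_1^s,\dots,g_J^s$, and write $g_0^s=s_1$. Gate $g_k^s$ has two actions.

- *Pass* has reward zero and leads to $g_{k-1}^s$.
- *Quit* stops with payoff $-\alpha^k(v-k\chi)$ for $n\in D(s)$, and with payoff $-\alpha^k(v+k\chi)$ for $n\notin D(s)$.

Delete the base rewards $-\theta\mathbf 1\{n\in D(s)\}$, and keep all other rewards of the cycle model. Each action at $s$, $s^\circ$ or $z$ follows its old transition with probability $\alpha$. From $s$ and $s^\circ$, it leads to $g_J^s$ with probability $\lambda$. The remaining probability, which is nonnegative by (6), goes to an absorbing state with reward zero.

All quit payoffs are negative and have magnitude at most $2v<L_\alpha/3$. The differences between the clients' rewards tend to zero with $\omega$ and $\tau$. We choose $\omega$ small and then $\tau>0$ small, so that this is a reward model.

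On the states of the cycle model, the Bellman equations have effective discount $\alpha^2=\beta$. The chain contributes an effective base reward $\alpha\lambda W_n(g_J^s)$ to every action at $s$ and $s^\circ$. Since $v-J\chi=h$, this reward equals

$$
\begin{cases}
-\theta, & \text{if }n\in D(s)\text{ and the policy quits at }g_J^s,\\
(\theta/h)\,W_n(s_1), & \text{if the policy passes at every gate of the chain.}
\end{cases} \tag{7}
$$

Let $\Pi^\dagger$ consist of the policies that agree with a member of $\Pi$ on the cycle and pass at every gate. We show that one round maps $\Pi^\dagger$ into itself.

**The first local step.** Fix a policy in $\Pi^\dagger$, and set $\tau=0$ for the moment. By (7),

$$
W_n(s_1)=-cZ+(L-Z)\frac\theta h\,W_n(s_1).
$$

The coefficient of $W_n(s_1)$ on the right is at most $1/2$ by (6). The unique solution is $W_n(s_1)=-v$.

Passing at $g_k^s$ thus has Q-value $-\alpha^kv$. Client $n$ strictly prefers to quit if $n\in D(s)$, and strictly prefers to pass otherwise.

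The effective reward at every $s\ne z$ and $s^\circ$ is $-(1+\omega)\theta>-c$. In the cycle model, exit avoids $z$, while every other label reaches it with positive probability. Exit is therefore the unique greedy label.

These strict preferences persist for small $\tau>0$, because $\Pi^\dagger$ is finite. We also choose $\tau$ so that $W_n(s_1)\le-v/2$ on $\Pi^\dagger$.

**The later local steps.** We claim that, after $i$ local steps with $1\le i\le I$, the policy of client $n$ has the following form:

- On the cycle, it exits if $i=1$ and plays the client's own labels if $i\ge2$.
- It quits at $g_k^s$ exactly when $n\in D(s)$ and $k\ge i$.

We have proved this for $i=1$. Assume it for some $i\le J$. By (7), the effective base reward is $-\theta$ where $n\in D(s)$, and it is $\zeta=(\theta/h)W_n(s_1)$ elsewhere.

Starting from $s_1$, this policy never brings $n$ into $D$. Thus $W_n(s_1)=(\zeta+\tau\mathbf 1\{i\ge2\})L$, and

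$$
\zeta=\frac\Delta h\big(\zeta+\tau\mathbf 1\{i\ge2\}\big).
$$

By (6), we have $\zeta=0$ if $i=1$, and $0\le\zeta\le\tau$ otherwise. Parts (i) and (ii) of Lemma 16 show that the next policy plays the client's own labels.

Moreover, $W_n(s_1)\ge0$. If all gates below $g_k^s$ pass, then passing at $g_k^s$ has nonnegative Q-value and beats quitting. This covers the case $n\notin D(s)$ and the case $k\le i$. If $n\in D(s)$ and $k>i$, passing has Q-value $-\alpha^k(v-(k-1)\chi)$, which is below the quit payoff. The claim follows.

**Conclusion.** After $I=J+1$ steps, every client passes at all gates and votes for its own labels. The aggregate is therefore in $\Pi^\dagger$. By Lemma 15, the run from the uniform policy lies in $\Pi^\dagger$ for every $t\ge1$.

The policy that always exits and passes has value zero at $s_1$. With $\mu$ concentrated there,

$$
\operatorname{Err}(\pi^t)\ge v/2\ge L/320\ge H/1000 .
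$$

For Theorem 7, the system has 7 states from the cycle model, $3J$ gates, $3J$ stopping states, one zero-reward state, $\top$ and $\bot$. The total is $6I+4$. This proves Theorem 7(b) and the remaining case of Theorem 9. ∎

## D Proof of Proposition 11

Use a reward model with $\sigma=\min\{\xi L_\alpha,1\}/4$ and $M=\lfloor L_\alpha\rfloor$. It has states $\ell_0,\dots,\ell_M$, where $\ell_0$ is absorbing with reward zero. At $\ell_i$, one action descends to $\ell_{i-1}$ with reward zero. For each of the two clients, another action stops with payoff $(2-i)\sigma$ for that client and $-i\sigma$ for the other.

We claim that, for $t\ge i$, the client active in round $t$ values $\ell_i$ under $\pi^t$ at no more than $-i\sigma$. This holds for $i=0$. If it holds for $i-1$, the client active in round $t-1$ values descending at no more than $-\alpha(i-1)\sigma<(2-i)\sigma$. It therefore chooses its own stopping action, which the next client values at $-i\sigma$.

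With $\mu$ concentrated at $\ell_M$, the policy $\pi^t$ has average value $-(M-1)\sigma$ for $t\ge M$. Always descending has value zero, and $(M-1)\sigma\gtrsim\min\{H,\kappa H^3\}$. ∎

## E Proof of Theorem 12

**Part (a).** We hide the action labels in a game of centipede type (Rosenthal, 1981). Put $\Delta=\min\{\xi L_\alpha/2,1\}$, $M=\lfloor L_\alpha/2\rfloor\ge28$ and $y_i=(i-1)\Delta/8$. The reward model has $M$ layers of $B$ states, and $\mu$ is uniform on the first layer. Each state of layer $i$ has four actions with immediate reward zero.

- For $n=1,2$, *exit $n$* stops with payoff $y_i+\Delta$ for client $n$ and $y_i$ for the other client.
- *Null* stops with payoff $y_i$.
- *Continue* leads to a uniformly random state of layer $i+1$. In layer $M$, it acts as null.

Independently at each state, assign the labels 1 and 2 to the exits in random order. Independently again, assign the labels 3 and 4 to null and continue in random order. The absorbing states are indexed by layer and role, and all their actions are identical. The reward $\mathcal R$ and the uploads at absorbing states therefore do not depend on the labeling.

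Call a policy *balanced* if, for each layer and each client $n$, it puts average probability at most $3/4$ on exit $n$ and continue together. For a fixed policy, this average is a mean of $B$ independent $[0,1]$ variables with expectation $1/2$. By Hoeffding's inequality, the policy is unbalanced with probability at most $2Me^{-B/8}\le He^{-B/8}$.

Under a balanced policy, each client's average value on layer $i$ is at most $y_i+3\Delta/4$. To see this, use backward induction. Continue has Q-value at most $y_{i+1}+3\Delta/4<y_i+\Delta$, the client's own exit has Q-value $y_i+\Delta$, and the two remaining actions have Q-value $y_i$. The same comparison shows that each client votes for its own exit. The server therefore observes $(\frac12,\frac12,0,0)$ at every layer state.

Fix the server's random seed, and feed it this constant answer in every round. This determines $T$ broadcasts and one output, independently of the labeling. With probability at least $1/2$, all $T+1$ policies are balanced, and then the real run is the same as this one.

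In that event the output has value at most $3\Delta/4$. Always continuing has value $\alpha^{M-1}y_M\ge(M-1)\Delta/16$. The expected error over the seed and the labeling is thus at least

$$
(M-13)\Delta/32\gtrsim\min\{H,\kappa H^3\}.
$$

Some fixed labeling has at least this expected error.

**Part (b).** We combine exponential weights with a fixed-point step in the style of Blackwell (1956). We use the following bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For a finite set $\mathcal K$ and any gains $G_t:\mathcal K\to[-H,H]$, exponential weights produces distributions $w_t$, depending only on earlier gains, such that for every $P\in\mathcal K$,

$$
\sum_{t=0}^{T-1}G_t(P)\le\sum_{t=0}^{T-1}\langle w_t,G_t\rangle+H\sqrt{2T\ln|\mathcal K|}. \tag{8}
$$

Let $\mathcal K$ be the set of kernels whose entries are multiples of $1/(|\mathcal S|T)$. Then $\ln|\mathcal K|\le|\mathcal S|^2|\mathcal A|\ln(|\mathcal S|T+1)$. For $P\in\mathcal K$, let $Q_P^\pi$ and $\eta_P$ denote its Q-values and return. Let $\nu_P$ be the normalized discounted state occupancy, from $\mu$, of a policy that is optimal for $P$.

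In round $t$, the server broadcasts a policy $\pi^t$ that at each state is supported on the maximizers of

$$
a\mapsto\sum_{P\in\mathcal K}w_t(P)\,\nu_P(s)\,Q_P^{\pi^t}(s,a).
$$

Such a policy exists by Kakutani's theorem, since these coefficients are continuous in the policy. On receiving the average upload $\bar\pi^t$, the server sets

$$
G_t(P)=\sum_s\nu_P(s)\big\langle\bar\pi^t(\cdot|s)-\pi^t(\cdot|s),\,Q_P^{\pi^t}(s,\cdot)\big\rangle .
$$

The choice of $\pi^t$ ensures that $\langle w_t,G_t\rangle\le0$.

Rounding $P_1$ gives a kernel $P\in\mathcal K$ within distance $\kappa'=\kappa+1/T$ of every client. By Lemma 1(i), $\bar\pi^t$ is within $\kappa'H^2$ of being greedy for $Q_P^{\pi^t}$. The performance difference identity (Kakade and Langford, 2002) then gives

$$
\max_\pi\eta_P(\pi)-\eta_P(\pi^t)\le H\sum_s\nu_P(s)\Big(\max_aQ_P^{\pi^t}(s,a)-V_P^{\pi^t}(s)\Big)\le HG_t(P)+\kappa'H^3 .
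$$

Passing from $\eta_P$ to $\eta$ adds at most $\kappa'H^2$. The server outputs a uniformly random iterate, and (8) yields the stated bound.

**Part (c).** The upper bound follows from Proposition 3 with $\kappa_{\rm drift}=\kappa_{\rm spread}=0$. The lower bound was proved in Section C.2. ∎

## F Proof of Proposition 13

Let $U=\max_{n\in\mathcal C_t}U_n$, and let $n$ be the client selected at state $s$. By monotonicity and (2), every client $m$ satisfies

$$
U(s)=T_n^{\pi_n^{t+1}}U_n(s)\le T_n^{\pi_n^{t+1}}U(s)\le T_m^{\pi^{t+1}}U(s)+\kappa H/2 .
$$

Lemma 1(ii) gives the first claim. For any $n\in\mathcal C_t$, Lemma 1 also gives $U\ge V_m^*-\kappa H^2/2-\gamma^Ie_n(\pi^t)$. Hence

$$
\max_me_m(\pi^{t+1})\le\gamma^I\max_me_m(\pi^t)+\kappa H^2,
$$

and iterating proves the second claim. ∎

## References

- P. A. Alamdari, S. Ebadian and A. D. Procaccia. Policy aggregation. *NeurIPS*, 2024.
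- K. J. Arrow. *Social Choice and Individual Values*. Wiley, 1951.
- S. Barberà. Pivotal voters: A new proof of Arrow's theorem. *Economics Letters*, 1980.
- D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.
- K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. *ACM CCS*, 2017.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- H. S. Chang, R. Givan and E. K. P. Chong. Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dynamic Systems*, 2004.
- G. P. Harmer and D. Abbott. Losing strategies can win by Parrondo's paradox. *Nature*, 1999.
- H. Jin, Y. Peng, W. Yang, S. Wang and Z. Zhang. Federated reinforcement learning with environment heterogeneity. *AISTATS*, 2022.
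- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- S. Labbi, P. Mangold, D. Tiapkin and E. Moulines. On global convergence rates for federated softmax policy gradient under heterogeneous environments. *AISTATS*, 2026.
- A. Y. Ng, D. Harada and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.
- S. Pitis. Consistent aggregation of objectives with diverse time preferences requires non-Markovian rewards. *NeurIPS*, 2023.
- R. W. Rosenthal. Games of perfect information, predatory pricing and the chain-store paradox. *Journal of Economic Theory*, 1981.
- B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NIPS*, 2012.
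- R. J. Williams and L. C. Baird. Analysis of some incremental variants of policy iteration: First steps toward understanding actor-critic learning systems. Technical report, Northeastern University, 1993.
- Z. Xie and S. Song. Client selection for federated policy optimization with environment heterogeneity. arXiv:2305.10978, 2023.
- C. Zhang, H. Wang, A. Mitra and J. Anderson. Finite-time analysis of on-policy heterogeneous federated reinforcement learning. *ICLR*, 2024.
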